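\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\da}{\mathtt{DA}}
\newcommand{\fr}{\mathtt{FR}}
\newcommand{\rk}{\textup{rk}}
\newcommand{\Rk}{\textup{Rk}}
\newcommand{\MDA}{\mathcal M^{\da}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}}

\title{EADA Is Doubly Dominated in\\ Almost Every Balanced One-to-One Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knipe and Ortega (2025) give a seven-student problem in which Efficiency-Adjusted Deferred Acceptance (EADA) with full consent is doubly dominated: another efficient improvement over Deferred Acceptance benefits more students and has fewer blocking pairs. We prove that this is the typical case when $n$ students and $n$ one-seat schools have independent, uniformly random, complete rankings. With probability tending to one, a polynomial-time mechanism finds an efficient improvement that benefits as many students as possible, $\Omega(n/\log n)$ more than EADA, with a constant fraction fewer blocking pairs and a lower average rank. The same savings are available for every set of students who can be improved together. No efficient matching beats EADA's number of blocking pairs by more than a constant factor in these markets. The constants are not explicit.
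\end{abstract}

\section{Introduction}

A school authority that wants to remove the inefficiency of student-proposing Deferred Acceptance (DA) must choose among many Pareto improvements. Two natural criteria are how many students gain and how many blocking pairs appear. The standard choice is the Efficiency-Adjusted Deferred Acceptance mechanism (EADA) of \citet{kesten}, whose set of blocking pairs is minimal by inclusion.

\citet{ko} show that EADA can lose on both criteria at once, and call this \emph{double domination}. The mechanism they construct differs from EADA on a single problem with seven students. They leave open whether a mechanism can outperform EADA in this way consistently. There are reasons for doubt. In large random markets every efficient improvement over DA benefits almost all students \citep{large}, and a maximum improvement may have to create all of EADA's blocking pairs and more \citep{ko}.

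We answer the question in the standard random market, with $n$ students, $n$ one-seat schools, and independent, uniform, complete rankings. With probability tending to one, \emph{every} set of students who can be improved together can be improved by a Pareto-efficient matching that has a constant fraction fewer blocking pairs than full-consent EADA, and a lower average rank (Theorem~\ref{thm:main}). The matching can be computed in polynomial time. Moreover, EADA falls short of the maximum number of beneficiaries by $\Omega(n/\log n)$ (Theorem~\ref{thm:cover}). So EADA is doubly dominated in all but a vanishing fraction of these problems. The saving has the largest possible order: EADA has $O(n)$ blocking pairs, and every efficient matching has $\Omega(n)$ (Theorem~\ref{thm:lower}).

The saving comes from the order in which EADA fixes assignments. A student is fixed once no remaining student wants her seat, however poor the seat is for her. As a result, a fraction $e^{-O(\sqrt R)}$ of students are left in order $R$ blocking pairs each. Some of them can be reseated through chains of $O(\sqrt R)$ other students, each of whom receives a good school. For large $R$ this removes more blocking pairs than it creates. Additional beneficiaries, in contrast, cost only $o(n)$ blocking pairs in total. The main difficulty there is to show that restoring efficiency does not set off trades throughout the market.

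\paragraph{Outline.}
Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:model} defines the market and the mechanism. Section~\ref{sec:results} states and proves the results, and Section~\ref{sec:end} discusses their limits.

\section{Related Literature}\label{sec:lit}

\paragraph{Instability of Improvements over DA.}
EADA is minimally unstable by set inclusion \citep{de,tz}, though not by cardinality \citep{de}. The closest paper to this one is \citet{ko}, whose first version also proposes maximising the number of beneficiaries. \citet{oa} restrict whose priorities may be violated, and compare the resulting mechanism with EADA in simulations and data. The theoretical comparisons in these papers concern all problems or constructed ones. Ours concern almost all problems.

\paragraph{Random Markets.}
\citet{large} prove that every efficient improvement over DA benefits $n-o(n)$ students. Theorem~\ref{thm:cover} shows that this equivalence fails at the scale $n/\log n$, which is the estimated number of students who already have their first choice under DA \citep{envy}. \citet{ozz} establish gains in average rank for efficient improvements over DA. We need a rank bound as an ingredient, and prove the version we use. We know of no earlier theorem comparing the blocking pairs of EADA with those of other efficient improvements in random markets.

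\paragraph{Methods.}
We compute EADA by a depth-first version of the rotate-remove algorithm of \citet{fz}, which is closely related to the top priority algorithm of \citet{dgy}. Following chains of offers from one extreme stable matching of a random market is the approach of \citet{akl}. We borrow the amnesiac form of DA and the integral formula for stability from \citet{wilson} and \citet{knuth}. We also use depth-first search to find long paths \citep{ks}, short alternating paths in random assignment problems \citep{fs}, and the device of halving a topological order \citep{large}.

\section{Model}\label{sec:model}

A problem $P$ has a set $I$ of $n$ students and a set $S$ of $n$ schools with one seat each. Each side ranks the whole other side strictly. We write $\rk_i(s)$ and $\rk_s(i)$ for preference and priority ranks, with $1$ the best. A matching is a bijection $\sigma:I\to S$, and its total rank is $\Rk(\sigma)=\sum_i\rk_i(\sigma_i)$.

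Student $i$ \emph{desires} $s$ if she prefers it to her own school. The pair $(i,s)$ \emph{blocks} if she also has higher priority at $s$ than its occupant. The set of blocking pairs is $B(\sigma)$, and $\sigma$ is \emph{stable} if this set is empty. The \emph{envy digraph} has an arc $s\to s'$ whenever the occupant of $s$ desires $s'$. Pareto comparisons refer to students only, so a matching is Pareto-efficient exactly when its envy digraph is acyclic.

Let $\da$ be the student-optimal stable matching and $\MDA$ the set of matchings that weakly Pareto-dominate it. For $\sigma\in\MDA$, the set of \emph{improved} students is $\mathcal I(\sigma)=\{i:\sigma_i\ne\da_i\}$. A set $T\subseteq I$ is \emph{attainable} if $T\subseteq\mathcal I(\sigma)$ for some $\sigma\in\MDA$.

Throughout, $\mu$ is the outcome of EADA with full consent. It is Pareto-efficient and belongs to $\MDA$. By \citet{ty}, it is obtained by running DA, removing the undesired schools with their occupants, and repeating on what remains. A Pareto-efficient $\pi\in\MDA$ \emph{doubly dominates} EADA if $|\mathcal I(\pi)|>|\mathcal I(\mu)|$ and $|B(\pi)|<|B(\mu)|$.

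\paragraph{Fringe Reassignment.}
Let $b_i$ be the number of blocking pairs of $\mu$ that contain $i$. Let $F_0$ be the set of schools that nobody desires at $\mu$. Let $F_1$ be the set of schools desired by exactly one student, where that student's school is in $F_0$. We call $F=F_0\cup F_1$ the \emph{fringe}. Given an attainable set $T$, the matching $\fr(P,T)$ is computed as follows, with ties broken arbitrarily.
\begin{enumerate}
\item Among matchings $\nu$ with $\nu_i=\mu_i$ whenever $\mu_i\notin F$, choose one that minimises
\[\Delta(\nu)=\sum_{i:\,\nu_i\neq\mu_i}\bigl(\rk_i(\nu_i)-b_i\bigr).\]
\item Among $\sigma\in\MDA$ with $T\subseteq\mathcal I(\sigma)$, choose one that minimises
\[d(\sigma,\nu)=\sum_{i:\,\sigma_i\neq\nu_i}\rk_i(\sigma_i).\]
\item Run Top Trading Cycles with endowment $\sigma$.
\end{enumerate}
Steps 1 and 2 are assignment problems, and so is finding a largest attainable set. The mechanism therefore runs in polynomial time. Its outcome is always Pareto-efficient, lies in $\MDA$, and improves every student in $T$.

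\paragraph{Random Problems.}
In the problem $P_n$, all $2n$ rankings are independent and uniform. We generate preferences from independent \emph{values} $X_{is}$, uniform on $[0,n]$, with smaller values preferred. Let $N_i(z)=|\{s:X_{is}\le z\}|$. This is binomial with mean $z$, and it bounds the rank of any school of value at most $z$.

An event holds \emph{with high probability} (whp) if its probability tends to one. Each $o(\cdot)$ stands for a deterministic sequence, uniform over the objects quantified in the statement. We omit integer rounding. When bounding a conditional probability, we assume that the past satisfies the whp statements already proved. Besides standard concentration inequalities, we use the theorem of \citet{pittel} that the expected number of stable matchings of $P_n$ is $(1+o(1))e^{-1}n\log n$. We need only the bound $O(n^2)$.

\section{Double Domination in Random Markets}\label{sec:results}

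The first result says that the choice of beneficiaries does not stand in the way of beating EADA on blocking pairs.

\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that whp $|B(\mu)|=O(n)$ in $P_n$ and, for every attainable set $T$, the matching $\pi=\fr(P_n,T)$ satisfies
\[|B(\pi)|\le|B(\mu)|-\delta n\qquad\text{and}\qquad\Rk(\pi)\le\Rk(\mu)-\delta n.\]
\end{theorem}

Say that $\sigma\in\MDA$ \emph{passes over} student $i$ if $\sigma_i=\da_i$ and this school is not her first choice.

\begin{theorem}\label{thm:cover}
In $P_n$, whp EADA passes over $\Omega(n/\log n)$ students, while every $\sigma\in\MDA$ for which $\mathcal I(\sigma)$ is maximal by inclusion passes over $o(n/\log n)$ students.
\end{theorem}

Students who have their first choice under DA are never improved. The two theorems therefore give the following.

\begin{corollary}\label{cor}
Let $T$ be a largest attainable set in $P_n$. Whp $\fr(P_n,T)$ doubly dominates EADA. It improves the maximum number of students, which exceeds $|\mathcal I(\mu)|$ by $\Omega(n/\log n)$, and has at most $(1-\delta')|B(\mu)|$ blocking pairs for a constant $\delta'>0$.
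\end{corollary}

Two variants are worth recording. First, if $T$ is a maximal attainable set containing $\mathcal I(\mu)$, we obtain margins of the same orders while every beneficiary of EADA remains a beneficiary. Second, one can revert to EADA whenever it has fewer blocking pairs. The resulting polynomial-time mechanism is never worse than EADA on either criterion, and whp it is strictly better on both.

\subsection{Computing EADA One Comparison at a Time}

In the following procedure each school \emph{reads} its priority list from the top, one student at a time. Schools are gradually \emph{settled} together with their occupants, and settled pairs never change. A read of $i$ by $s$ is a \emph{hit} if $i$ is unmatched or prefers $s$ to her current school. A hit on an unsettled student is an \emph{offer}.

The procedure opens with school-proposing DA: an unmatched school reads until it makes an offer, which is accepted at once. When everyone is matched, it continues with a stack $s_1,\dots,s_k$, initially empty. Each $s_j$ with $j<k$ has a \emph{pending} offer to the occupant of $s_{j+1}$. The first applicable rule below is used until all schools are settled.
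\begin{enumerate}
\item If the stack is empty, push as its \emph{root} the unsettled school that has been off the stack longest, breaking ties by index.
\item If $s_k$ has read its whole list, settle it and pop it. Any pending offer to its occupant lapses.
\item Otherwise $s_k$ reads its next student $i$. Nothing more happens unless this is an offer.
\begin{itemize}
\item If $i$'s school is off the stack, the offer becomes pending and her school is pushed.
\item If $i$'s school is $s_j$, a \emph{cycle} is executed. Student $i$ moves to $s_k$, the occupants of $s_{j+1},\dots,s_k$ accept their pending offers, and $s_j,\dots,s_k$ are popped. If $i$ has a pending offer that she prefers to $s_k$, it stands and $s_k$ is pushed again. Otherwise any such offer lapses.
\end{itemize}
\end{enumerate}

\begin{lemma}\label{lem:proc}
After the opening phase the following hold.
\begin{enumerate}
\item[(a)] Among the schools that have read her, an unsettled student holds her favourite, unless she has a pending offer. In that case the offer is her favourite and her school is second.
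\item[(b)] No unsettled student desires a settled school, and the current matching is stable in the unsettled submarket.
\item[(c)] The final matching is $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each rule preserves (a). A school being settled has read everyone and has no pending offer, so by (a) no unsettled student desires it. This persists because students only improve. If an unsettled student desires an unsettled school, then either it has not read her or she is the last student it read. In both cases she ranks below its occupant. This proves (b).

A school that is undesired at a matching keeps its occupant, and stays undesired, in every matching that weakly dominates it. By (b), each settlement therefore removes an undesired school from the DA matching of the unsettled submarket. The same observation shows that two available removals commute: after one of them, the rest of the DA matching is stable, so the new DA matching weakly dominates it. By induction on market size, all orders of removal give the same result, and the procedure of \citet{ty} is one such order.
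\end{proof}

There are $n^2$ reads in all. We measure time in reads, and \emph{date} $t\in[0,1]$ is the moment after $tn^2$ reads. At date $t$, let $k_i(t)$ be the number of times $i$ has been read, and let $x_i(t)$ be the value of her school. Every read consults a new $X_{is}$. Hence, if we list each student's values in the order in which they are read, all entries of all lists are independent and uniform. Her ``first $k$ values'' refer to this list. We use two histories, both of which include all priorities and determine the run so far.
\begin{itemize}
\item The \emph{ordinal history} records how each student orders the schools that have read her. Given it, the sorted values read so far are uniform order statistics, independently across students. A read of an unsettled student with $k$ previous reads is an offer with probability $1/(k+1)$, or $2/(k+1)$ if she has a pending offer.
\item The \emph{hit history} records which reads were hits, and their values. Given it, all other values are independent. An unread value is uniform on $[0,n]$. A read value is uniform on $(x,n]$, where $x$ was the value of the student's school at that read.
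\end{itemize}
A \emph{segment} is a set of pairs $(i,s)$ with $s$ fixed and $i$ ranging over consecutive positions in its list.

\begin{lemma}\label{lem:basic}
Fix $\gamma>0$ and a sequence $m=o(n)$. Whp the following hold.
\begin{enumerate}
\item[(a)] For every union $E$ of at most $n^{1.1}$ segments and every $g:I\to[0,1]$,
\[\Bigl|\sum_{(i,s)\in E}g(i)-\frac{|E|}{n}\sum_i g(i)\Bigr|\le n^{1.6}.\]
In particular, all but $2n^{0.8}$ students lie in $|E|/n\pm n^{0.8}$ pairs of $E$. At each date $t$, all but $2n^{0.8}$ students have $k_i(t)=tn\pm n^{0.8}$.
\item[(b)] $k_i(t)\ge tn/3$ for all $i$ and all $t\ge(\log n)^{-2}$. There are at most $n\log^2n$ offers.
\item[(c)] Any $m$ time intervals after date $\gamma$, of total length at most $mn$, contain $o(n)$ offers, settlements and pushes.
\item[(d)] Fewer than $n/\log^2n$ schools stay on the stack throughout any $n^2/\log^2n$ consecutive reads. After date $\gamma$, the stack has height $o(n)$.
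\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat indicator functions. For fixed positions and a fixed indicator, the first sum is a sum of independent hypergeometric variables. By the inequality of \citet{hoeffding} for sampling without replacement, the bound fails with probability at most $2e^{-2n^{1.2}}$. There are only $\exp(O(n^{1.1}\log n))$ choices.

(b) For the first claim, fix the values and reveal priorities as they are read. A school that has not yet read $i$ reads her next with probability at least $1/n$. If $k_i(t)<tn/3$, then at least $2tn^2/3$ reads were made by such schools. Chernoff's bound gives this probability at most $e^{-tn/12}$, and a union bound applies. For the second claim, the expected number of offers is at most $2n(1+\log n)$.

By the first claim, the opening phase ends by date $(\log n)^{-2}$. Also, given the ordinal history,
\begin{equation}\label{eq:offer}
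\text{a read after date $\gamma$ is an offer with probability at most }6/(\gamma n).
\end{equation}

(c) Divide time into $n$ cells of $n$ reads. The intervals meet at most $3m$ cells, and there are $e^{o(n)}$ such sets of cells. By \eqref{eq:offer}, for fixed $\varepsilon>0$, a given set contains $\varepsilon n$ offers with probability $e^{-\Omega(n)}$. This bounds the offers.

Next, for small fixed $\varepsilon$, whp at most $9\sqrt\varepsilon\,n$ schools make an offer to one of their last $\varepsilon n$ students. Indeed, at most $2\sqrt\varepsilon\,n$ schools get that far by date $\sqrt\varepsilon$, and \eqref{eq:offer} bounds the later offers of this kind by $7\sqrt\varepsilon\,n$. Every other school makes its last $\varepsilon n$ reads consecutively and is then settled. So the intervals contain at most $9\sqrt\varepsilon\,n+m/\varepsilon+m$ settlements, and $\varepsilon$ is arbitrary. Every push except the first immediately follows an offer or a settlement.

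(d) Fix the time interval, and consider the occupants of the bottom $n/\log^2n$ schools at its start. If that many schools stay, none of these students receives an offer. By (a) they are read at least $n^2/(2\log^4n)$ times, and each read is an offer with probability at least $1/n$. A union bound over intervals gives the first claim. The second follows from the first and from (c), applied with $\gamma/2$.
\end{proof}

\begin{lemma}\label{lem:ranks}
Let $t_*=1/(200\log n)$. There is a constant $C\ge1$ for which each of the following holds whp.
\begin{enumerate}
\item[(a)] No school is settled by date $t_*$. From that date on, and also under $\da$, every student's school has value at most $\log^3n$ and rank at most $2\log^3n$.
\item[(b)] $\sum_i\rk_i(\mu_i)^2\le Cn$, and $\sum_ix_i(t)\le Cn/t$ for any fixed $t\in(0,1)$.
\item[(c)] For any $o(n)$ schools, there are $o(n)$ pairs $(i,s)$ such that $s$ is one of them and $i$ desires $s$ at $\mu$.
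\end{enumerate}
\end{lemma}

\begin{proof}
We first show that whp, whenever $j\ge1$ schools are settled,
\begin{equation}\label{eq:first}
\sum_{i\text{ unsettled}}x_i\le6n\log(en/j).
\end{equation}
Delete $j$ given students and $j$ given schools. The remaining market has $O(n^2)$ stable matchings in expectation. If one of them has total value above this bound, the probability that none of its students desires a deleted school is $\prod_i(1-x_i/n)^j\le(en/j)^{-6j}$. By Lemma~\ref{lem:proc}(b), \eqref{eq:first} fails with probability at most $O(n^2)\sum_{j=1}^n(en/j)^{-4j}=O(1/n)$.

Let $(\log n)^{-2}\le t\le1/4$. A student's first $2tn$ values all exceed $1/(5t)$ with probability at least $3/5$. At most $n/4$ schools are settled by date $t$, since each needs $n$ reads. By Hoeffding's inequality and Lemma~\ref{lem:basic}(a), whp for all such $t$ at least $n/4$ unsettled students have $x_i(t)\ge1/(5t)$. So \eqref{eq:first} gives
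\begin{equation}\label{eq:settled}
\#\{\text{schools settled by date }t\}\le en\,e^{-1/(120t)}.
\end{equation}
At $t_*$ this is less than one. The matching at that date is therefore stable, and $\da$ weakly dominates it. An unsettled student has $x_i(t)$ at most the second smallest of her first $tn/3$ values. Chernoff's bound now gives (a).

For an integer $16\le z\le\log^3n$, take $t=z^{-1/2}$. Suppose a student's final value exceeds $z$ or her final rank exceeds $2z$. Then she is settled by date $t$, or at most one of her first $tn/3$ values is below $z$, or $N_i(z)>2z$. By \eqref{eq:settled} and independence across students, whp for all such $z$ there are $O(ne^{-\sqrt z/120})+n^{2/3}$ such students. Summing over $z$ shows that the squared final ranks and the final values both have total $O(n)$. The second smallest of $tn/3$ values has mean at most $6/t$ and variance $O(t^{-2})$, which completes (b).

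For (c), fix $z$. Students whose rank exceeds $z$ contribute at most $Cn/z$ pairs. Let $d_s$ be the number of students who rank $s$ in their top $z$, so that $\mathbb E\sum_sd_s^2=O(z^2n)$. By Cauchy--Schwarz the other students contribute $o(n)$ pairs. Now let $z$ grow.
\end{proof}

One consequence will be used repeatedly. Condition on the hit history at a fixed date $t$. Independently for each school, the probability that none of its unread students currently desires it is at least
\begin{equation}\label{eq:p}
\prod_i\bigl(1-x_i(t)/n\bigr)\ge e^{-2C/t}.
\end{equation}
A school that no unsettled student desires makes no further offers, so it keeps its occupant to the end.

\subsection{Fewer Blocking Pairs}

\begin{proposition}\label{prop:save}
There is $\delta_0>0$ such that whp Step 1 achieves $\Delta(\nu)\le-\delta_0n$.
\end{proposition}

\begin{proof}
{\it Constants.} By Lemma~\ref{lem:ranks}(b), half the students have rank at most $r=\lceil\sqrt{2C}\rceil$ at $\mu$. By Chebyshev's inequality, whp at most $n/4$ pairs have $\rk_i(s)\le r$ and $\rk_s(i)\le n/(8r)$. So the priority ranks of the final occupants sum to at least $cn^2$, where $c=1/(32r)$.

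Fix $t_0\in(0,c/2]$ with $2t_0+\sqrt{Ct_0}\le1/4$, and put $p=e^{-2C/t_0}$. Let $t\in(0,t_0/25]$ be a constant, to be taken small, and put $R=t^{-2}$. Implied constants in this proof do not depend on $t$.

\step{Students settled early at poor schools block often.}
Consider the pairs $(i,s)$ such that $s$ reads $i$ after date $t_0$ but before reading its final occupant. They form at most $n$ segments, and there are at least $cn^2/2-n$ of them. By Lemma~\ref{lem:basic}(a), all but $o(n)$ students lie in at least $cn/3$ such pairs.

Condition on the priorities and on the values read before each student's settlement. These determine the whole run, and the other values remain independent and uniform. For a student settled by date $t_0$ with value at least $R$, each of her pairs above blocks $\mu$ with probability at least $R/n$. By Chernoff's bound, whp
\begin{equation}\label{eq:block}
b_i\ge cR/6\quad\text{for all but $2e^{-cR/24}n$ such students.}
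\end{equation}

\step{Many such students hold undesired schools.}
Call a matched pair \emph{plain} at a date $t'\in\{t,t_0\}$ if the student has been read at most $2t'n$ times, and the school is off the stack, has read at most $n/2$ students, and is desired by none of them. At most $2t'n$ schools have read more than $n/2$ students. If a school off the stack is desired by a student it has read, she is settled. By Cauchy--Schwarz, the at most $t'n$ settled students desire at most $\sqrt{Ct'}\,n$ schools. With Lemma~\ref{lem:basic}(a,d), this leaves at least $0.7n$ plain pairs.

A \emph{candidate} is a pair that is plain at date $t$ and has value at least $R$. Given the ordinal history, plain pairs are candidates independently, each with probability at least $(1-R/n)^{2tn}=e^{-2/t}-o(1)$. So whp there are at least $e^{-2/t}n/2$ candidates. Applying \eqref{eq:p}, whp at least $e^{-O(1/t)}n$ of their schools are desired by nobody at date $t$.

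If the occupant of such a school receives an offer, the school is pushed, finishes its list without a hit, and is settled. Unless already settled, she does receive an offer by date $t_0$, provided one of her values with index in $(2tn,t_0n/3]$ is below $R$. Whp at most $2e^{-t_0R/4}n$ students in the whole market have no such value. Since $R=t^{-2}$, this is negligible for small $t$.

Let $Z$ be the set of candidates that are settled by date $t_0$ and whose school makes no hit after date $t$. We have shown that $|Z|\ge e^{-O(1/t)}n$. The hit history at date $t_0$ determines $Z$, and its schools lie in $F_0$.

\step{A supply of fringe schools.}
Condition on that history. Let $H$ be the set of pairs $(j,s')$ that are plain at date $t_0$ and have $x_j(t_0)\le10C/t_0$ and $x_j(t)\le10C/t$. Lemma~\ref{lem:ranks}(b) gives $|H|\ge n/2$. For each school in $H$, reveal which of its unread students desire it at date $t_0$, and their values. The outcomes are independent across schools.

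By \eqref{eq:p}, whp at least $pn/3$ of these schools are desired by nobody. Call their pairs \emph{spare}. They are pairs of $\mu$, with schools in $F_0$.

A \emph{relay} consists of $(i,s)\in Z$ and $(j,s')\in H$ such that $i$ is the only student who desires $s'$, and $X_{is'}\le1$. Both are pairs of $\mu$, and $s'\in F_1$. If $s'$ has not read $i$, they form a relay with probability at least $p/n$. Let $a_i$ count the schools of $H$ that have not read $i$. Lemma~\ref{lem:basic}(a) gives $\sum_{(i,s)\in Z}a_i\ge|Z|n/5$. So the expected number of pairs of $Z$ that belong to a relay is at least $\sum(1-e^{-pa_i/n})\ge p|Z|/10$. Each school affects this number by at most one, so it is concentrated. We can therefore select $\varepsilon n$ disjoint relays, where $\varepsilon=e^{-\Theta(1/t)}\le p/3$.

\step{A random digraph.}
Take the spare pairs and the selected relays as nodes. Each node has an outgoing student and an incoming school. For a spare pair these are its two members. For a relay they are $j$ and $s$, the intention being that $i$ moves to $s'$. An arc $v\to w$ stands for moving the outgoing student of $v$ to the incoming school of $w$. It is \emph{eligible} if she is in the lower half of that school's list.

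Given everything revealed, the values of eligible arcs are independent, and each is uniform above a known threshold. The threshold is at most $10C/t_0$ if $w$ is spare. It is at most $10C/t$ if $w$ is a relay, because that school read the lower half of its list after date $t$ and made no hit. Call an eligible arc \emph{open} if its value is within $D$ of its threshold, where $D$ is a large constant independent of $t$. Eligible arcs are open independently with probability at least $D/n$.

By Lemma~\ref{lem:basic}(a), after deleting $o(n)$ nodes every node has eligible arcs to at least $pn/12$ spare nodes and $\varepsilon n/4$ relays. Suppose at most $\varepsilon n/8$ nodes have been used. For large $D$, a node whose arcs are unexamined has open arcs to three unused spare nodes with probability at least $2/3$. It has an open arc to an unused relay with probability at least $\varepsilon$. By discarding successes at random, we make these probabilities exact.

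\step{A long cycle.}
Put $h=\lceil\log_2(2/\varepsilon)\rceil=O(1/t)$. To \emph{expand} a relay, grow $h$ generations of spare nodes from it, each node having three children or none. Then give each node of generation $h$ one relay child if its attempt succeeds. An expansion uses at most $3^{h+1}$ nodes. The numbers of new relays found by successive expansions are independent and identically distributed, at most $3^h$, and of mean $2^h\varepsilon\ge2$.

Make $q=\varepsilon n/(8\cdot3^{h+1})$ expansions in depth-first order, restarting at an unused relay when necessary. Whp at least $q/2$ discovered relays remain unexpanded. Each was found by a relay on the current search path, so that path contains at least $q/(2\cdot3^h)$ relays.

No arc between two relays has been examined. By Lemma~\ref{lem:basic}(a), $\Omega_t(n^2)$ eligible arcs lead from the last quarter of the path's relays to the first quarter, and whp one is open. We obtain a cycle of open arcs with $g\ge\alpha n$ relays and at most $hg$ spare nodes, where $\alpha=e^{-O(1/t)}$. Make the moves along this cycle, and move $i$ to $s'$ in each of its relays. The resulting matching $\nu$ is feasible in Step 1.

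\step{The balance.}
Fix $z>0$ and $y>1$. Since $\mathbb E\,y^{N_i(z)}\le e^{yz}$, a union bound shows that whp every set $A$ of at least $\alpha n$ students satisfies
\[\frac1{|A|}\sum_{i\in A}N_i(z)\le\frac{yz+\log(e/\alpha)+1}{\log y}.\]
The $g$ students who move to incoming schools of relays have values $O(1/t)$. Taking $y=e$, their ranks sum to $O(g/t)$. The other movers number between $g$ and $(h+1)g$, and have values $O(1)$. Taking $y=1/t$, their ranks sum to $O(gR/\log(1/t))$.

For small $t$ we have $2e^{-cR/24}<\alpha/2$, so \eqref{eq:block} applies to at least half of the cycle's relays. Hence
\[\Delta(\nu)\le gR\left(O\Bigl(\frac1{\log(1/t)}\Bigr)-\frac c{12}\right)\le-g\le-\alpha n\]
once $t$ is a sufficiently small constant.
\end{proof}

\subsection{Larger Improvements}

Put $K=(\log n)^{0.1}$, $a=(\log n)^{-0.9}$ and $f=(\log n)^{-5}$. School $s$ is \emph{cheap} for $i$ if $X_{is}\le K$. Write $\Gamma$ for neighbourhoods in the bipartite graph of cheap pairs. A student is \emph{mobile} if her DA school is not cheap for her. Thus any cheap school improves a mobile student, and an immobile student holds a cheap school throughout $\MDA$.

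Let $L$ be the set of students $i$ who have a cheap school $s$ with $\rk_s(i)\le an$. A given student is in $L$ with probability at most $Ka$. She is in $L$ and finds a given school cheap with probability at most $2K^2a/n$. These events are independent across students if we condition on the priorities. To avoid that conditioning, we generate priorities from independent scores $Y_{is}$, uniform on $[0,1]$, with low scores first, and \emph{from now on define $L$ with the condition $Y_{is}\le a$} in place of $\rk_s(i)\le an$. The same two bounds hold, and the events are now independent across students. By Markov's inequality, whp
\begin{equation}\label{eq:L}
|L|,\ |\Gamma(L)|\le n/\sqrt{\log n},
\end{equation}
and only $o(n/\log n)$ members of $L$ share a cheap school with another member, since their expected number is at most $4K^4a^2n$.

For $\sigma\in\MDA$, a \emph{link} is a walk $j_0,\dots,j_k$ on students, with $k\ge1$, such that for every $l<k$ student $j_l$ is mobile and finds the school of $j_{l+1}$ cheap.

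\begin{lemma}\label{lem:link}
There is $\Lambda=O(\log\log n)$ such that whp the following hold.
\begin{enumerate}
\item[(a)] At most $fn$ students have a score above $a$ at their DA school. In particular, at most $fn$ immobile students are outside $L$.
\item[(b)] Take any $\sigma\in\MDA$ and any $2fn$ pairs of students $(i_r,j_r)$, with the $i_r$ distinct and the $j_r$ distinct and mobile. Some of these pairs can be arranged cyclically so that a link of at most $\Lambda$ arcs leads from each $j_r$ to the first student of the next pair.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run student-proposing DA by drawing schools independently and uniformly, ignoring repeated applications. Attach an independent uniform score to each draw, to be used if the application is new. The run ends when all schools have been drawn, which whp takes more than $\frac12n\log n$ draws. Among these draws, a given school receives no score below $a$ with probability at most $e^{-(a\log n)/2}=o(f)$. By Lemma~\ref{lem:ranks}(a), whp nobody applies to more than $2\log^3n$ schools. Until someone does, each draw is a repeat with probability at most $2\log^3n/n$. So whp at most $\sqrt n$ of these draws are repeats, and (a) follows.

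(b) We claim that whp all $A\subseteq I$ and $U\subseteq S$ with sizes in $[fn,n/5]$ satisfy
\begin{equation}\label{eq:expand}
|\Gamma(A)\setminus\Gamma(L\setminus A)|\ge4|A|,\qquad|\Gamma(U)\setminus L|\ge4|U|.
\end{equation}
For the first inequality, fix $A$ and a set of $4|A|$ schools meant to contain the set on the left. Condition on the values and scores of students outside $A$. If $|\Gamma(L\setminus A)|\le n/10$, containment requires $|A|n/10$ unexposed pairs not to be cheap. This has probability at most $e^{-K|A|/10}$. There are at most $(e/f)^{5|A|}$ choices of the two sets, and $\log(1/f)=o(K)$, so the union bound and \eqref{eq:L} suffice. For the second, condition on all scores and on the values of pairs with score at most $a$. These determine $L$, and whp each school has at most $2an$ such pairs. The same count then applies.

Now take any set $A_0$ of $fn$ mobile students and any set $U_0$ of $fn$ schools. Let $A_{l+1}$ be the mobile occupants of $\Gamma(A_l)$, and let $U_{l+1}$ be the schools of the mobile students in $\Gamma(U_l)$. Immobile members of $L$ occupy schools in $\Gamma(L\setminus A_l)$. So (a) and \eqref{eq:expand} give $|A_{l+1}|\ge3\min(|A_l|,n/5)$, and likewise for $U_{l+1}$. For some $l=O(\log\log n)$ both sets have more than $n/2$ elements, and a student of $A_l$ occupies a school of $U_l$. This gives a link of at most $\Lambda=2l$ arcs from $A_0$ to an occupant of $U_0$.

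Form a digraph on the given pairs, with an arc $r\to r'$ when such a link leads from $j_r$ to $i_{r'}$. If it were acyclic, the second half of a topological order would send no arc to the first half, contradicting the previous paragraph.
\end{proof}

We apply the lemma to assignment problems. Fix an attainable $T$ and costs $w(i,s)$. Let $\sigma$ minimise $\sum_iw(i,\sigma_i)$ among the matchings in $\MDA$ that improve $T$. Draw an arc $i\to j$ of length $w(i,\sigma_j)-w(i,\sigma_i)$ whenever these constraints allow $i$ to receive $\sigma_j$. By optimality no cycle has negative length, and hence no closed walk does. Every link is a walk in this digraph.

\begin{proposition}\label{prop:cover}
Whp, for every matching $\nu$ with $\Rk(\nu)\le Cn$ and every attainable $T$, some $\sigma\in\MDA$ improves $T$ and has $d(\sigma,\nu)=o(n)$.
\end{proposition}

\begin{proof}
Let $w(i,\nu_i)=0$. For any other school, let $w(i,s)=1$ if it is cheap for $i$, and $w(i,s)=\Lambda+1$ otherwise. Take an optimal $\sigma$.

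A student with cost $\Lambda+1$ is mobile, and any link of at most $\Lambda$ arcs that starts from her has negative length. By Lemma~\ref{lem:link}(b), applied to the pairs $(i,i)$, there are fewer than $2fn$ such students. By Lemma~\ref{lem:ranks}(a), their ranks sum to $o(n)$.

Call $i$ \emph{regular} if she is mobile and strictly prefers $\nu_i$ to $\da_i$. Put $K'=(\log n)^{0.4}$. An irregular student is immobile, or has $\rk_i(\nu_i)\ge K'$, or has $\rk_i(\da_i)\le K'$. The expected number of pairs with $\rk_i(s)\le K'$ and $Y_{is}\le a$ is at most $K'an$. So \eqref{eq:L} and Lemma~\ref{lem:link}(a) bound the number of irregular students by $O(n/K')$.

The students with $\sigma_i\ne\nu_i$ form cycles, in which $i$ points to the $\sigma$-occupant of $\nu_i$. If $i$ is regular, this is an arc of length at most $-1$. So every such cycle contains an irregular student. Furthermore, $\Lambda+2$ consecutive regular students form a path of length at most $-(\Lambda+1)$, while the links of Lemma~\ref{lem:link}(b) have length at most $\Lambda$. Hence there are fewer than $2fn$ disjoint paths of this kind. It follows that at most $(\Lambda+2)(2fn+O(n/K'))=o(n/K)$ students have $\sigma_i\ne\nu_i$.

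Those with cost $1$ have rank at most $N_i(K)$. By Markov's inequality, the $N_i(K)$ that exceed $2K$ sum to $o(n)$ whp. So the ranks of these students also sum to $o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
{\it Maximal improvements.} Let $T=\mathcal I(\sigma)$ be maximal. Set $w(i,s)=1$ if $s=\da_i$, and $w(i,s)=0$ otherwise. Then $\sigma$ is optimal and every link has length at most zero. A link from an unimproved mobile student has negative length, so there are fewer than $2fn$ such students.

Consider the immobile students who are passed over. Discard the $o(n/\log n)$ who are outside $L$ or share a cheap school with another member of $L$. The first choices of the others are cheap, and hence distinct. Their occupants cannot be immobile members of $L$, so all but $fn$ of them are mobile. The arc from each such student to the occupant of her first choice has length $-1$. By Lemma~\ref{lem:link}(b), fewer than $2fn$ of these arcs end at mobile students. This proves the second claim.

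\step{EADA.} Let $t_0=1/8$. Consider students for whom the smallest of the first $2t_0n$ values is at least $1$ and occurs among the first $t_*n/6$. Whp there are $\Omega(n/\log n)$ of them. Each receives the corresponding offer by date $t_*/2$. Discard those with $k_i(t_0)>2t_0n$ and those for whom this offer is still pending at date $t_*$. By Lemma~\ref{lem:basic}(a,d), we lose $o(n/\log n)$ students.

Each remaining student holds that school $s$ at date $t_*$ and receives no offer between $t_*$ and $t_0$. In this period $s$ can be on the stack only as the root, and can then leave only by being settled. Nobody is settled at date $t_*$. So at date $t_0$, with at most one exception, $s$ is either settled or desired by none of the students it has read.

From the hit history at date $t_0$ we can therefore choose a set $A$ of $\Theta(n/\log n)$ students with the following properties. Each holds the same school as at date $t_*$, of value at least $1$, and has been read at most $n/4$ times. Her school is settled or is desired by none of the students it has read.

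Condition on that history and take $i\in A$. With probability at least $e^{-8C}$, no student unread by her school desires it. With probability at least $1/3$, she desires one of the at least $n/2$ schools that have not read her and are not held by $A$. All these events concern disjoint sets of unread values. So whp both occur for $\Omega(n/\log n)$ students. Each of them has the same school in $\mu$ as in the stable matching at date $t_*$, and hence in $\da$. That school is not her first choice.
\end{proof}

\subsection{Restoring Efficiency}

Step 2 moves only $o(n)$ students. However, Step 3 could then carry out trades along long paths of EADA's envy digraph, creating many blocking pairs. The next result excludes this.

\begin{proposition}\label{prop:paths}
Let $m=o(n)$. Whp any $m$ vertex-disjoint directed paths in the envy digraph of $\mu$ cover $o(n)$ schools.
\end{proposition}

The idea is that a school deep in such a path must spend a long time on the stack and then be settled. Before date $1/2$ the stack tends to grow, so a school that has stayed long is unlikely to be settled. After date $1/2$ it tends to shrink, so long stays are rare.

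\begin{proof}
Fix $\gamma\in(0,1/10)$. We show that the paths cover at most $32\gamma n+o(n)$ schools. By Lemma~\ref{lem:proc}(b), every arc leads to a school settled later. Discard the at most $2\gamma n$ schools settled by date $2\gamma$. Divide the time after date $\gamma$ into blocks of $\theta n^2$ reads, where $\theta=\max(\sqrt{m/n},1/\log n)$.

\step{Repeated activity is rare.}
Within a block, call a student \emph{touched} from the first moment at which her school is on the stack. By Lemma~\ref{lem:basic}(c,d), each block has $o(n)$ touched students. By Lemma~\ref{lem:basic}(a), they account for $o(\theta n^2)$ reads in that block, and so for $o(n^2)$ reads in total.

Whp only $o(n)$ reads of touched students are hits. For unsettled students this follows from \eqref{eq:offer}. For settled students, condition on the priorities and on each student's ordering of the schools that read her before settlement. This determines the run. A touched student who is settled was settled after date $\gamma$, so each later read of her is a hit with probability at most $6/(\gamma n)$. Markov's inequality gives the claim. In particular, only $o(n)$ cycles are executed after date $\gamma$.

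\step{Cutting the paths.}
Call an arc $s\to s'$ \emph{direct} if $s'$ was immediately below $s$ when $s$ was settled, and then stayed on the stack until its own settlement. Consider an arc that is not direct and whose ends are settled in the same block. By Lemma~\ref{lem:proc}(a) there are two cases. In the first, $s'$ read the occupant of $s$ after her settlement, which is a hit on a touched student.

In the second, $s'$ was immediately below $s$, left the stack in a cycle, and was pushed again within the block. Its new occupant is touched, so this push comes from a hit on a touched student unless $s'$ is pushed as a root. In that event, by Rule 1, every unsettled school has been on the stack during the block. Then only $o(n)$ schools remain to be settled.

So the paths contain $o(n)$ such arcs. They also contain at most $m/\theta=o(n)$ arcs between different blocks. Deleting both kinds leaves $o(n)$ \emph{chains} of direct arcs.

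\step{The drift of the stack.}
Let $u_s$ be the number of students that $s$ has not yet read, and let $W$ be the sum of $u_s$ over the stack. If read number $\tau$ is an offer to a student whose school $s$ is off the stack, put $\zeta_\tau=u_s$. Otherwise put $\zeta_\tau=0$. Each read changes $W$ by $\zeta_\tau-1$. Apart from this, cycles can only decrease $W$, pushing a root can only increase it, and settlements leave it unchanged.

We claim that whp, uniformly over unions $J$ of $o(n)$ time intervals after date $\gamma$,
\begin{equation}\label{eq:drift}
\sum_{\tau\in J}(\zeta_\tau-1)=\sum_{\tau\in J}\frac{n^2-2\tau}{\tau}+o(n^2).
\end{equation}
By Lemma~\ref{lem:basic}(c), we may round the endpoints to multiples of $n$, leaving $e^{o(n)}$ choices of $J$. Given the ordinal history, $\zeta_\tau\in[0,n]$ has mean at most $3/\gamma$ and variance at most $3n/\gamma$. By the martingale Bernstein inequality \citep{freedman}, for fixed $J$ and $\varepsilon>0$, the sum of the $\zeta_\tau$ differs from the sum of their conditional means by $\varepsilon n^2$ with probability $e^{-\Omega(n)}$. It remains to estimate those means.

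Take a block that starts after $\tau_1$ reads. Put $g(i)=nu_s/\tau_1\le1/\gamma$, where $s$ is $i$'s school and both $s$ and $u_s$ are taken at the start of the block. There are $n^2-\tau_1$ unread pairs, so $g$ has average exactly $(n^2-\tau_1)/\tau_1$. All but $o(n)$ students remain untouched and have $k_i=(1+o(1))\tau_1/n$ throughout the block. When such a student is read, the conditional mean of $\zeta_\tau$ is $u_s/(k_i+1)=g(i)+o(1)$. This includes settled students, for whom $u_s=0$. The other students account for $o(\theta n^2)$ reads.

The reading school changes only after an offer or a settlement. So by Lemma~\ref{lem:basic}(b), the reads of $J$ in this block form at most $n^{1.1}$ segments. Applying Lemma~\ref{lem:basic}(a) to $\gamma g$ and summing over blocks proves \eqref{eq:drift}.

\step{Short and long visits.}
Let $\ell\to\infty$ so slowly that $\ell$ times our bound on the number of chains and cycles is $o(n)$. A school's \emph{visit} is its final stay on the stack, ending with its settlement. The visit is \emph{long} if it lasts at least $\ell n$ reads.

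Along a chain the visits are nested. So the schools of a chain with short visits are all settled in one interval of at most $\ell n$ reads. By Lemma~\ref{lem:basic}(c), the chains contain $o(n)$ such schools in total. Each chain contains at most one school whose visit is as a root. It remains to count the long visits that are not as a root. Each begins with an offer, and there are three kinds.

First, consider those that end before date $1/2-\gamma$. Associate with each the window of its last $\ell n$ reads. The schools below it do not read during the window, so $W$ has no net increase. If the window contains no cycle, then $\sum(\zeta_\tau-1)\le0$ over it. Let $J$ be the union of a maximal disjoint family of these cycle-free windows, which has at most $n/\ell$ members. Each term on the right of \eqref{eq:drift} is at least $4\gamma$, so $|J|=o(n^2)$. Every visit of this kind ends within $\ell n$ reads of $J$ or of a cycle. By Lemma~\ref{lem:basic}(c), there are $o(n)$ of them.

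Second, consider those that begin after date $1/2+\gamma$. Associate with each the window of its first $\ell n$ reads. Over this window $W$ falls by at most $n$ and no root is pushed, so $\sum(\zeta_\tau-1)\ge-n$. For the union $J$ of a maximal disjoint family, the left side of \eqref{eq:drift} is at least $-n^2/\ell$. Each term on the right is at most $-2\gamma$, so again $|J|=o(n^2)$. Every visit of this kind begins within $\ell n$ reads of $J$, so there are $o(n)$ of them.

Third, any other visit is in progress at date $1/2-\gamma$ or begins in the next $2\gamma n^2$ reads. By Lemma~\ref{lem:basic}(d), and \eqref{eq:offer} applied at date $0.4$, there are at most $30\gamma n+o(n)$ of these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ranks}(b), $|B(\mu)|\le\Rk(\mu)\le Cn$. Let $\nu$, $\sigma$ and $\pi$ be the outcomes of the three steps. Since $b_i\le\rk_i(\mu_i)$, Proposition~\ref{prop:save} gives $\Rk(\nu)\le\Rk(\mu)+\Delta(\nu)\le\Rk(\mu)-\delta_0n$. Proposition~\ref{prop:cover} then gives $d(\sigma,\nu)=o(n)$, so
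\[\Rk(\pi)\le\Rk(\sigma)\le\Rk(\mu)-\delta_0n+o(n).\]

Let $M=\{i:\nu_i\ne\mu_i\}$ and $E=\{i:\sigma_i\ne\nu_i\}$, so that $|E|=o(n)$. Every student outside $M\cup E$ weakly prefers $\pi$ to $\mu$. Call a school \emph{changed} if its occupants under $\mu$ and $\pi$ differ.

Suppose $\mu_i\notin F$ is changed and $i\notin E$. Then $i$ desires $\pi_i$ at $\mu$. By the definition of the fringe, $\pi_i$ is also outside $F$, and it is changed. The envy digraph of $\mu$ is acyclic, so the arcs $\mu_i\to\pi_i$ arrange the changed schools outside $F$ into disjoint paths. Each path ends at the $\mu$-school of a student in $E$. By Proposition~\ref{prop:paths} there are $o(n)$ such schools, and by Lemma~\ref{lem:ranks}(c) they are desired $o(n)$ times at $\mu$.

Only students in $E$ can enter $F$, so at most $|E|$ students leave it. The $\mu$-occupant of a school in $F_1$ desires no fringe school. If her school is changed, she therefore belongs to $M\cup E$ or leaves $F$. So at most $|M|+2|E|$ schools of $F_1$ are changed. Each is desired once at $\mu$, and schools in $F_0$ are not desired at all.

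If $i\notin M\cup E$ and $(i,s)$ blocks $\pi$, then $i$ desires $s$ at $\mu$. Thus either $(i,s)$ blocks $\mu$ or $s$ is changed. Any other student is in at most $\rk_i(\sigma_i)-1$ blocking pairs of $\pi$. Therefore
\begin{align*}
|B(\pi)|&\le\sum_{i\notin M}b_i+\bigl(|M|+o(n)\bigr)+\sum_{i\in M}\bigl(\rk_i(\nu_i)-1\bigr)+d(\sigma,\nu)\\
&=|B(\mu)|+\Delta(\nu)+o(n).
\end{align*}
All estimates are uniform in $T$, so $\delta=\delta_0/2$ works.
\end{proof}

\subsection{A Limit for Every Efficient Matching}

The last result shows that EADA can be beaten only by a constant factor, even without the requirement of dominating DA.

\begin{theorem}\label{thm:lower}
There is $\beta>0$ such that whp every Pareto-efficient matching of $P_n$ has at least $\beta n$ blocking pairs.
\end{theorem}

\begin{proof}
Suppose an efficient matching has fewer than $\beta n$ blocking pairs. Delete $\beta n$ students, including all who block, together with their schools. What remains is stable and efficient in its submarket. There are at most $(e/\beta)^{2\beta n}$ such submarkets. It therefore suffices to show that $P_m$ has a stable and efficient matching with probability $e^{-\Omega(m)}$, and then take $\beta$ small. In this proof, values and scores are both uniform on $[0,1]$.

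\step{Efficiency forces high scores.}
In an efficient matching, some $m/2$ students desire only schools held by that group. Let $\lambda$ be a large constant. Outside an event of probability $4^me^{-\lambda m/16}$, for every set of $m/2$ schools, fewer than $m/8$ students have no value below $\lambda/m$ outside the set. So at least $m/4$ students hold a school of value at most $\lambda/m$. Put $\eta=1/(16\lambda)$. Except with probability $e^{-\Omega(m)}$, fewer than $m/8$ pairs have value at most $\lambda/m$ and score at most $\eta$. So at least $m/8$ occupants have scores above $\eta$.

\step{Stability rarely allows them.}
The expected number of stable matchings is
\[m!\int_{[0,1]^{2m}}\prod_{i\ne j}(1-x_iy_j)\,dx\,dy=O(m^2),\]
where $x_i$ and $y_i$ are the value and score of the $i$th matched pair. We bound the part in which at least $m/8$ of the $y_j$ exceed $\eta$. Put $z=\sum_ix_i$, and let $z_0$ be a large constant.

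Where $z>z_0$, subtracting $\eta$ from $m/8$ such coordinates multiplies the integrand by at least $e^{\eta(z_0-1)m/8}$. So this region contributes at most $2^me^{-\eta(z_0-1)m/8}O(m^2)=e^{-\Omega(m)}$.

Where $z\le z_0$, put $\phi(z)=\int_0^1e^{-zy}\,dy=(1-e^{-z})/z$. The integral over $y$ is at most $\prod_j\phi(z-x_j)\le e^{z}\phi(z)^m$. The density of $z$ is at most $z^{m-1}/(m-1)!$. So this region contributes at most $mz_0e^{z_0}(1-e^{-z_0})^{m-1}=e^{-\Omega(m)}$.
\end{proof}

\section{Conclusion}\label{sec:end}

In almost every large balanced one-to-one problem with complete lists, an authority can choose any attainable set of beneficiaries and improve them efficiently, with fewer blocking pairs and a lower average rank than full-consent EADA. In particular, it can improve as many students as possible, which EADA almost never does. The possibility found by \citet{ko} is thus the typical outcome in this model.

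The results are asymptotic. The saving guaranteed by the proof is small, and we make no claim about its size in markets of realistic dimensions. We take reported preferences as given, and do not claim that fringe reassignment shares EADA's guarantee that consenting is harmless. The best ratio of blocking pairs relative to EADA remains open, as do the cases of larger quotas, unequal sides and correlated rankings.

\end{document}
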